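# When Can Restorations Look Clean? The Zeros of Reconstruction-Side Distribution Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstruction-aware distribution matching learns a forward operator by asking that the measurements restored with it have the law of clean images. With the usual point estimates, the true operator fails this test. We ask whether a wrong operator can pass it exactly, and find that the answer depends sharply on the restorer. For the posterior mean on one component, every underestimate of the gain passes for some smooth prior, at every signal-to-noise ratio (SNR), and no overestimate ever does. For the maximum a posteriori (MAP) estimate, in any dimension, no operator passes unless every component has an SNR of at least 3. Moreover, an operator with the correct phase passes only if the prior is Gaussian. For posterior sampling, the operators that pass are those that act in law as orthogonal projections of the true one.

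## 1 Introduction

An imaging system turns a clean image $x$ into a measurement $y=Ax+\varepsilon$. When $A$ is unknown and only unpaired data are available, one can fit a candidate $B$ by comparing synthetic and real measurements (Meanti et al., 2025). Ryckeboer, Meanti and Mairal (2026) add a second loss $G(B)$, which restores the real measurements with $B$ and compares the results with clean images. They point out that $G$ is biased, and they compute its first two derivatives at the true operator for a scalar component of low SNR.

This leaves a basic question open: *can $G$ vanish, and where?* It is well known that point estimates computed with the true operator distort the clean distribution. Here, however, the operator is being optimized, and an error in it might cancel that distortion. For a Gaussian signal, this is an equation for a variance. In general, it is a functional equation in which the prior appears three times: it generates the measurements, it defines the restorer, and it is the target.

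**Our approach.** We fix the two operators and solve for the prior. For the posterior mean, we construct solutions as limits of fixed points of a truncated problem. For MAP, we show that a solution would define an optimal transport plan, and we exhibit a cheaper plan unless the prior is Gaussian. The two restorers coincide on Gaussian priors, yet their solution sets turn out to be very different.

**Contributions.**

- In the scalar model of Ryckeboer et al., we determine all pairs of true and candidate gains at which $G$ can vanish (Theorem 1). Bounded priors never give a zero, in any dimension.
- For MAP, we prove a sharp SNR threshold that does not depend on the prior, and a characterization of the Gaussian law (Theorem 2). Below the threshold, we bound $G$ from below uniformly over all operators (Proposition 1).
- For comparison, we describe the zeros for posterior sampling (Proposition 2).

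## 2 Related Work

**Distribution of point estimates.** Nikolova (2007) shows that MAP reconstructions deviate from the prior that defines them. Blau and Michaeli (2018) prove that, for a non-invertible degradation, no distortion measure yields estimators that preserve the clean law in a stable way. Freirich et al. (2021) and García Trillos and Sen (2024) construct the best estimator with the clean law by transporting the posterior mean. These works use the true likelihood. Our statements range over misspecified operators, as operator learning requires.

**Correcting the shrinkage.** Halving Tweedie's correction recovers the clean law to higher order at small noise (Hyvärinen, 2024; Liang, 2025). Zilberstein et al. (2026) trade distortion for realism by modifying the denoiser of a plug-and-play method. We keep the Bayesian restorer, change only its operator, and ask for exact equality at a fixed noise level.

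**Moment measures and transport.** The MAP equation is related to moment measures, in which a density is transported by the gradient of its own potential (Cordero-Erausquin and Klartag, 2015). Kolesnikov and Kosov (2018) exploit the resulting identity between a transport cost and a Fisher information. In those works the target is given, whereas here it is a noisy version of the unknown law. Our rigidity proof combines such an identity with the idea of Otto and Villani (2000) of bounding the length of a diffusion path by Fisher information.

**Calibration of samplers.** Averaging the correct posterior over the data returns the prior, a fact used to validate Bayesian software (Talts et al., 2018). Proposition 2 is a converse for our model, and follows from the classical completeness of exponential families.

## 3 Setting

**Problem setting and formulation.** After whitening the signal and the noise, we observe
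$$
Y=AX+N,\qquad N\sim\mathcal N(0,I_d),\qquad \mathbb E X=0,\qquad \operatorname{Cov}(X)=I_d,
$$
where $X\sim P_X$ is independent of $N$. The eigenvalues $\rho_1\ge\dots\ge\rho_d$ of $AA^\top$ are the SNRs of the components. Both $A$ and the candidate $B$ are $d\times d$ matrices, possibly singular. We write $\varphi$ for the standard Gaussian density and $\bar\Phi$ for its upper tail in one dimension.

**Three restorers.** The candidate defines a posterior $P_B(\mathrm dx\mid y)\propto\varphi(y-Bx)P_X(\mathrm dx)$. We consider the following restorations $\hat X$ of $Y$.

- The *posterior mean* is $\hat X=\eta_B(Y)$, where $\eta_B(y)=\int x\,P_B(\mathrm dx\mid y)$.
- The *MAP estimate* with weight $\tau>0$ is any measurable choice of
$$
\hat X\in\arg\min_x\ \tfrac12|Y-Bx|^2+\tau V(x).
$$
For this restorer, we assume that $P_X$ has density $e^{-V}$, with $V\in C^1(\mathbb R^d)$ tending to infinity at infinity. Convexity is not assumed. The posterior mode corresponds to $\tau=1$.
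- *Posterior sampling* draws $\hat X\sim P_B(\cdot\mid Y)$.

In each case, the reconstruction-side loss is
$$
G(B)=W_2^2\big(\operatorname{Law}(\hat X),P_X\big),
$$
denoted by $G^{\rm mean}$, $G^{\rm map}$ and $G^{\rm samp}$, respectively. Its zeros do not change if $W_2^2$ is replaced by the integrated KL divergence used in practice.

## 4 Theory

**Setup: one component.** When $d=1$, we write $A=a=\sqrt\rho$ and $B=b=\sqrt{\rho(1+\delta)}$. Then $G^{\rm mean}(b)$ is the loss $G_\rho(\delta)$ of Ryckeboer et al. For a Gaussian prior, $\eta_b(y)=y/(b+1/b)$, so the loss vanishes exactly on the curve
$$
b+1/b=\sqrt{1+\rho}, \tag{1}
$$
which requires $\rho\ge3$. One might expect this to be the only solution, since a single gain has to match an entire distribution. For the posterior mean, this is far from true.

**Theorem 1 (Zeros for the posterior mean).**

1. *Let $d=1$ and $a,b>0$. There exists a centered, unit-variance prior with $G^{\rm mean}(b)=0$ if and only if $b<a$. The prior can be chosen symmetric and sub-Gaussian, with a positive real-analytic density.*
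2. *In any dimension, if $X$ is bounded, then $G^{\rm mean}(B)>0$ for all $A$ and $B$.*

Taking products extends the existence statement to any $A$ and $B$ with common singular vectors and singular values $0<b_i<a_i$.

For MAP, the expectation above is correct. We say that $B$ has the *correct phase* if $B^\top A$ is symmetric positive semidefinite. For circular convolutions, this means that the two transfer functions have the same phase wherever both are nonzero. It always holds in the scalar model.

**Theorem 2 (Threshold and rigidity for MAP).** *Let $d\ge1$ and $\tau>0$.*

1. *Given $A$, there exist a prior and an operator $B$ with $G^{\rm map}(B)=0$ if and only if $\rho_d\ge4\tau-1$.*
2. *If $\tau\ge1/2$, $B$ has the correct phase, and $G^{\rm map}(B)=0$, then $X$ is Gaussian. The conclusion holds for every $\tau>0$ if, in addition, all eigenvalues of $AB^{-1}$ exceed 1.*

The proof shows that every zero $B$ is invertible. Below the threshold, each weak component adds to the loss, whichever operator is used.

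**Proposition 1 (A floor for the loss).** *If $x\mapsto\nabla V(x)-x$ is $\ell$-Lipschitz, then*
$$
\inf_B G^{\rm map}(B)\ \ge\ \frac1{(1+\ell)^2}\sum_{i=1}^d\Big(1-\sqrt{\frac{1+\rho_i}{4\tau}}\Big)_+^2 .
$$
*Equality holds for the Gaussian prior, with $\ell=0$. It is attained by an operator with gain $\sqrt\tau$ on every component such that $\rho_i\le4\tau-1$.*

**Proposition 2 (Zeros for posterior sampling).** *Assume that $P_X$ has a density, and let $\Pi$ be the orthogonal projection onto the range of $B$. Then $G^{\rm samp}(B)=0$ if and only if $BX$ and $\Pi AX$ have the same law.*

All proofs are in Appendix A. In the scalar model, with $\rho>0$ and $\delta>-1$, the results read as follows.

| Restorer | Where $G$ can vanish | For which priors |
|---|---|---|
| Posterior sampling (priors with a density) | The line $\delta=0$ | All of them |
| MAP, $\tau=1$ | The curve (1) | The Gaussian only |
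| Posterior mean | The whole strip $-1<\delta<0$ | Certain unbounded priors, non-Gaussian off the curve (1) |

**Interpretation.** With the posterior mean, and without further information on the prior, a vanishing loss says only that the gain is too small. The relative error $\delta$ can be anywhere in $(-1,0)$, at any SNR. By contrast, Ryckeboer et al. prove that $G_\rho'(0)<0$ for a fixed bounded prior and small $\rho$, so that descent from the truth increases the gain. Theorem 1 shows that there is never a zero in that direction.

A scalar zero nevertheless restores well. Both $\eta_a(Y)$ and $\eta_b(Y)$ increase with $Y$, so they are optimally coupled. At a zero, the excess risk $\mathbb E(\eta_b(Y)-\eta_a(Y))^2$ therefore equals $G^{\rm mean}(a)$, which is at most the minimum mean squared error. A badly wrong gain thus reproduces the estimator of Freirich et al. (2021), and at most doubles the error.

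Proposition 1 makes explicit the preference that $G$ expresses on weak components. For a Gaussian component with $\rho\le3$, the posterior-mean loss is minimized at $b=1$. It selects an SNR of 0 dB, whatever the true value.

Finally, a posterior sampler with zero loss may ignore part of the measurement, but it has the right law for the part that it uses.

**From exact restorers to DPIR.** With unit noise, DPIR (Zhang et al., 2021) iterates
$$
x_k=(B^\top B+\alpha_kI)^{-1}(B^\top y+\alpha_kz_{k-1}),\qquad z_k=D_{\sigma_k}(x_k),\qquad \alpha_k=\tau/\sigma_k^2 .
$$
Suppose that $D_\sigma$ is the exact posterior-mean denoiser. Part 2 of Theorem 1 then extends to its output after any finite number of iterations (Appendix A.1).

At a fixed point with constant $\sigma$, Tweedie's formula gives $B^\top(y-Bx)=\tau\nabla V_\sigma(x)$, where $e^{-V_\sigma}$ is the smoothed prior. This motivates MAP with weight $\tau$ as an idealization. The threshold of Theorem 2 disappears exactly when $\tau\le1/4$, and the default weight of DPIR is $0.23$. At that weight, a Gaussian component that is not measured at all ($a=0$) has $G^{\rm map}=0$ at $b\approx0.36$ and $b\approx0.64$, because amplified noise supplies the missing variance. We do not claim that this explains the empirical choice of the weight.

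## 5 Concluding Remarks

A wrong operator can make restorations exactly clean in distribution, and what this implies depends on the restorer. It identifies the operator, in law and up to projection, for posterior sampling. It forces a Gaussian prior for the posterior mode with the correct phase. It determines only the sign of the error for the scalar posterior mean.

The analysis assumes restorers that know the prior exactly, and the priors of Theorem 1 are not explicit. We leave open the full zero set for the posterior mean when $d>1$. We also do not know whether MAP rigidity survives a wrong phase, or a gain that is not underestimated when $\tau<1/2$.

## A Technical details for Section 4

### A.1 Bounded priors

The following lemma does not require the normalization of $X$.

**Lemma 1.** *Let $X$ be bounded and not almost surely constant, and let $B$ be any matrix. If a random vector $W$ satisfies $\mathbb Ee^{c|W|}<\infty$ for all $c$, then $\eta_B(W)$ does not have the law of $X$.*

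*Proof.* Suppose that it does. Choose $e$ such that $\langle e,X\rangle$ is not constant, and set
$$
h=\sup_y\langle e,\eta_B(y)\rangle,\qquad u(y)=h-\langle e,\eta_B(y)\rangle .
$$
Then $u$ is continuous and $\inf u=0$. Equality of the laws gives $\langle e,X\rangle\le h$ almost surely. Every posterior is equivalent to $P_X$, so $u>0$ everywhere.

Let $w_y$ be the density of $P_B(\cdot\mid y)$ with respect to $P_X$. If $|BX|\le C$, then $w_y\le e^{2C|y|+C^2/2}$ almost surely. Using equality of the laws again,
$$
u(y)=\mathbb E\big[w_y(X)(h-\langle e,X\rangle)\big]=\mathbb E\big[w_y(\eta_B(W))\,u(W)\big],\qquad \mathbb E\,w_y(\eta_B(W))=1 .
$$
Put $u_n=\min_{|y|\le n}u(y)>0$. Restricting the expectation to $|W|\le n$ gives
$$
u_{n+1}\ge(1-\epsilon_n)u_n,\qquad \epsilon_n=e^{2C(n+1)+C^2/2}\,\mathbb P(|W|>n).
$$
Since $\sum_n\epsilon_n<\infty$, the sequence $u_n$ is bounded away from zero. This contradicts $\inf u=0$. ∎

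Taking $W=Y$ proves part 2 of Theorem 1. For DPIR, assume that the initialization $z_0$ grows at most linearly in $y$. The later $z_k$ are bounded, so the last iterate $x_K$ has all exponential moments. The output is $z_K=\eta_{I/\sigma_K}(x_K/\sigma_K)$, and Lemma 1 applies.

### A.2 A zero must underestimate the gain

**Rescaling.** In the scalar model, put $Z=bX$, $\mu=\operatorname{Law}(Z)$ and $m=a/b$, so that $Y=mZ+N$. For a finite nonzero measure $\pi$ on $\mathbb R$, define
$$
p_\pi(y)=\int\varphi(y-z)\,\pi(\mathrm dz),\qquad T_\pi(y)=\frac1{p_\pi(y)}\int z\,\varphi(y-z)\,\pi(\mathrm dz).
$$
Both functions are real-analytic, and
$$
(\log p_\pi)'(y)=T_\pi(y)-y. \tag{2}
$$
The derivative $T_\pi'$ is the posterior variance, which is positive unless $\pi$ is a point mass. Since $b\eta_b=T_\mu$, the equation $G^{\rm mean}(b)=0$ becomes
$$
T_\mu(mZ+N)\sim\mu . \tag{3}
$$

**Comparing the tails.** Let $0<m\le1$ and write $Y_s=sZ+N$. We claim that there is $y_*$ such that
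$$
\mathbb P(Y_m>y)\le\mathbb P(Y_1>y)\qquad\text{for all }y\ge y_*. \tag{4}
$$
This is trivial for $m=1$. Otherwise, choose $0<z_1<z_2$ with $\mu([z_1,z_2])>0$, which is possible because $Z$ is centered and nonconstant. For $y\ge z_2$, the difference $\bar\Phi(y-z)-\bar\Phi(y-mz)$ is:

- at least $(1-m)z_1\varphi(y-mz_1)$ when $z\in[z_1,z_2]$;
- nonnegative for all other $z\ge0$;
- at least $-\bar\Phi(y)$ when $z<0$.

As $\bar\Phi(y)=o(\varphi(y-mz_1))$, integrating in $z$ proves (4).

Set $t=T_\mu(y_*)$. Since $T_\mu$ is increasing, (4) gives the first inequality in
$$
\mathbb E\big(T_\mu(Y_m)-t\big)_+\le\mathbb E\big(T_\mu(Y_1)-t\big)_+<\mathbb E(Z-t)_+ .
$$
The second is Jensen's inequality for $T_\mu(Y_1)=\mathbb E[Z\mid Y_1]$. It is strict because $t$ is the mean of a nondegenerate posterior, so that $\mu$, and hence every posterior, charges both sides of $t$. Thus (3) fails whenever $b\ge a$.

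### A.3 Every underestimated gain is a zero

Fix $m>1$ and $v=b^2>0$. We construct a symmetric solution of (3) with second moment $v$.

**A truncated problem.** Lemma 1 excludes solutions on a compact interval. We therefore give the restorer two extra atoms at the endpoints, and use their mass to fix the variance. Let $\beta_R=\frac12(\delta_{-R}+\delta_R)$.

**Lemma 2.** *For all large $R$, there are a symmetric probability measure $\mu$ on $[-R,R]$ and a number $\kappa>0$ such that, with $\pi=\mu+\kappa\beta_R$ and $Z\sim\mu$,*
$$
\mathbb EZ^2=v,\qquad T_\pi(mZ+N)\sim\mu. \tag{5}
$$

*Proof.* Take $R$ large enough that $R^2\,\mathbb E\tanh^2(RN)>v$. Let $\mathcal P$ be the set of symmetric probability measures on $[-R,R]$, with the weak topology. Consider the self-map of $\mathcal P\times[0,1]$ given by
$$
(\mu,\epsilon)\mapsto\Big(\operatorname{Law}\big(T_{(1-\epsilon)\mu+\epsilon\beta_R}(mZ+N)\big),\ \operatorname{proj}_{[0,1]}\big(\epsilon+v-\mathbb EZ^2\big)\Big).
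$$
Weak convergence of the measures implies pointwise convergence of the maps $T$. This convergence is locally uniform, because the maps are monotone and the limit is continuous. The self-map is therefore continuous. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point. Let $(\mu,\epsilon)$ be one.

If $\epsilon=0$, then $\mathbb EZ^2\ge v$, so $\mu$ is a bounded nondegenerate solution of (3). This contradicts Lemma 1.

If $\epsilon=1$, then $\mathbb EZ^2\le v$ and $T(y)=R\tanh(Ry)$. Since $|mZ+N|$ stochastically dominates $|N|$, we also have $\mathbb EZ^2\ge R^2\,\mathbb E\tanh^2(RN)>v$, a contradiction.

Hence $0<\epsilon<1$, which forces $\mathbb EZ^2=v$. Take $\kappa=\epsilon/(1-\epsilon)$, noting that $T_\pi$ does not depend on the total mass of $\pi$. ∎

**Balancing the flows across a level.** We must prevent the variance from escaping to infinity as $R$ grows. The next lemma shows that $T_\pi$ is nearly flat wherever it is large. Fix $\theta$ with $2/(m+1)<\theta<1$.

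**Lemma 3.** *There is $y_0\ge2$, depending only on $m$ and $\theta$, such that every pair from Lemma 2 satisfies, with $T=T_\pi$,*
$$
y\ge y_0\ \text{ and }\ T(y)\ge\theta y\quad\Longrightarrow\quad T(y-1)\ge T(y)-\theta/2 .
$$

*Proof.* Let $y\ge2$ and $t=T(y)\ge\theta y$, and note that $t<R$. Write $\mathbb P_y$ and $\mathbb E_y$ for the posterior proportional to $\varphi(y-z)\pi(\mathrm dz)$.

Since $T$ is strictly increasing, (5) gives $\mathbb P(Y>y)=\mathbb P(Z>t)$. Subtracting $\mathbb P(Y>y,\,Z>t)$ from both sides,
$$
\int_{z\le t}\bar\Phi(y-mz)\,\mu(\mathrm dz)=\int_{z>t}\bar\Phi(mz-y)\,\mu(\mathrm dz). \tag{6}
$$
We use the standard bounds $\bar\Phi(s)\ge\varphi(s)/(1+s_+)$ for all $s$, and $\bar\Phi(s)\le2\varphi(s)$ for $s\ge0$. For $0\le z\le t$,
$$
\bar\Phi(y-mz)\ge\bar\Phi(y-z)\ge\frac{\varphi(y-z)}{1+y}.
$$
For $z>t$, we have $y\le z/\theta$. Hence $mz-y>0$, as $m\theta>1$, and
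$$
(mz-y)^2-(z-y)^2=(m-1)z\big((m+1)z-2y\big)\ge2cz^2,
$$
where $c=\frac12(m-1)(m+1-2/\theta)>0$. It follows that $\bar\Phi(mz-y)\le2e^{-ct^2}\varphi(y-z)$.

We insert both estimates in (6). Since $\pi=\mu$ on $[-t,t]$ and $\mu\le\pi$ everywhere, we obtain
$$
\mathbb P_y(0\le Z\le t)\le2(1+y)e^{-ct^2}.
$$
By symmetry of $\pi$, $\mathbb E_y[f(Z);Z<0]=\mathbb E_y[f(-Z)e^{-2yZ};Z>0]$ for every $f\ge0$. Consequently,
$$
\mathbb P_y(|Z|\le t)\le4(1+y)e^{-ct^2},\qquad \mathbb E_y\big[e^{2(t-Z)};Z<-t\big]\le e^{-2t(y-2)}. \tag{7}
$$

The posterior at $y-1$ is the posterior at $y$ tilted by $e^{-z}$. Moreover, $\mathbb E_ye^{t-Z}\ge1$ by Jensen's inequality. Using (7) and $y\le t/\theta$,
$$
\begin{aligned}
t-T(y-1)&=\frac{\mathbb E_y[(t-Z)e^{t-Z}]}{\mathbb E_y\,e^{t-Z}}\le\mathbb E_y\big[e^{2(t-Z)};Z\le t\big]\\
&\le4(1+t/\theta)\,e^{4t-ct^2}+e^{-2t(y-2)} .
\end{aligned}
$$
The last expression tends to zero as $y\to\infty$, uniformly over $t\ge\theta y$. ∎

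**Uniform tail bounds.** Since $T$ is odd and increasing, $T(y_0)>0$. Markov's inequality, (5) and symmetry give
$$
\frac{v}{T(y_0)^2}\ge\mathbb P\big(Z>T(y_0)\big)=\mathbb P(Y>y_0)\ge\tfrac12\bar\Phi(y_0).
$$
Thus $T(y_0)\le C_0:=\sqrt{2v/\bar\Phi(y_0)}$.

Suppose that $y\ge y_0$ and $T(y)\ge\theta y$. We apply Lemma 3 at $y,y-1,\dots$, until the first $j$ with $y-j<y_0$. Its hypothesis is preserved, because after $i$ steps
$$
T(y-i)\ge\theta y-i\theta/2\ge\theta(y-i).
$$
Since $j\le y$, we find $C_0\ge T(y-j)\ge\theta y/2$. Therefore
$$
T(y)<\theta y\qquad\text{for all }y\ge y_1:=y_0+2C_0/\theta, \tag{8}
$$
where $y_1$ does not depend on $R$.

Let $w$ be the posterior weight of the component $\kappa\beta_R$ at $y_1$. As $T_\mu(y_1)\ge0$, we have $wR\tanh(Ry_1)\le T(y_1)<y_1$. Hence $w\le1/2$ for large $R$, and $p_\pi(y_1)\le2p_\mu(y_1)<1$. Integrating (2) with the bound (8) now gives, for $y\ge y_1$,
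$$
\varphi(1)\,\pi([y,y+1])\le p_\pi(y)\le e^{-(1-\theta)(y^2-y_1^2)/2}. \tag{9}
$$

**Removing the truncation.** We index the objects of Lemma 2 by $R$. By (9) and symmetry, the measures $\mu_R$ are uniformly sub-Gaussian. Taking $y=R$ in (9) shows that $\kappa_R\to0$.

Along a subsequence, $\mu_R$ and $\pi_R$ thus converge weakly to the same symmetric sub-Gaussian law $\mu$. Its second moment is $v$, by uniform integrability. The functions $z\mapsto\varphi(y-z)$ and $z\mapsto z\varphi(y-z)$ are bounded and continuous, so $T_{\pi_R}\to T_\mu$ pointwise, and hence locally uniformly. Passing to the limit in (5) yields (3).

By Lemma 1, $\mu$ is not compactly supported, so the odd function $T_\mu$ is onto $\mathbb R$. It is therefore a real-analytic diffeomorphism. Since $Y$ has a positive real-analytic density, so does $\mu$, by (3). Setting $X=Z/b$ completes the proof of Theorem 1. ∎

### A.4 The SNR threshold for MAP

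Put $\xi(x)=\nabla V(x)-x$ and $H=B^\top B$. The optimality condition for $\hat X$ is
$$
B^\top Y=(H+\tau I)\hat X+\tau\,\xi(\hat X). \tag{10}
$$
Whenever $\nabla V(X)\in L^2$, integration by parts with a cutoff gives
$$
\mathbb E[\partial_iV(X)\,g(X)]=\mathbb E[\partial_ig(X)] \tag{11}
$$
for every Lipschitz $g\in C^1$. In particular, $\xi(X)$ is centered and uncorrelated with $X$. We denote its covariance by $\Delta$.

**Necessity.** If $\hat X\sim P_X$, then (10) shows that $\xi(X)\in L^2$. Taking covariances,
$$
B^\top(AA^\top+I)B=(H+\tau I)^2+\tau^2\Delta . \tag{12}
$$
The right side is positive definite, so $B$ is invertible. Subtracting $4\tau H$ gives
$$
B^\top\big(AA^\top-(4\tau-1)I\big)B=(H-\tau I)^2+\tau^2\Delta\succeq0 .
$$
Hence $\rho_d\ge4\tau-1$.

**The Gaussian case.** Let $X$ be Gaussian, so that $\xi=0$. Give $B$ the singular vectors of $A$ and singular values $b_i>0$. In the basis of right singular vectors, $\hat X$ has independent centered Gaussian coordinates, and
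$$
G^{\rm map}(B)=\sum_i\Big(1-\frac{\sqrt{1+\rho_i}}{b_i+\tau/b_i}\Big)^2. \tag{13}
$$
The function $b+\tau/b$ has range $[2\sqrt\tau,\infty)$, with its minimum at $b=\sqrt\tau$. Thus (13) can be made zero when $\rho_d\ge4\tau-1$, which proves part 1 of Theorem 2. In general, its minimum is the sum in Proposition 1.

**The lower bound.** Let $B$ be arbitrary and let $\xi$ be $\ell$-Lipschitz. Define
$$
\Theta=\tau(H+\tau I)^{-1},\qquad S(x)=x+\Theta\xi(x),\qquad L=(H+\tau I)^{-1}B^\top .
$$
Then (10) reads $S(\hat X)=LY$. The map $S$ is $(1+\ell)$-Lipschitz, and $\operatorname{Cov}(S(X))=I+\Theta\Delta\Theta\succeq I$. Since $\|L\|\le1/(2\sqrt\tau)$, the ordered eigenvalues $\lambda_i$ of $\operatorname{Cov}(LY)$ satisfy $\lambda_i\le(1+\rho_i)/(4\tau)$.

Take any coupling of $\hat X$ with $X'\sim P_X$. Comparing standard deviations along the eigenvectors of $\operatorname{Cov}(LY)$ gives
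$$
(1+\ell)^2\,\mathbb E|\hat X-X'|^2\ge\mathbb E|S(\hat X)-S(X')|^2\ge\sum_i\big(1-\sqrt{\lambda_i}\big)_+^2 .
$$
This proves Proposition 1. ∎

### A.5 Rigidity for MAP

Assume that $\hat X\sim P_X$ and that $B$ has the correct phase. Then $B$ is invertible by (12), and $M=AB^{-1}=B^{-\top}(B^\top A)B^{-1}$ is symmetric positive semidefinite. Rotating the measurement space does not change $\hat X$, so we may assume that $M=\operatorname{diag}(m_i)$ with $m_i\ge0$.

Multiplying (12) by $B^{-\top}$ on the left and $B^{-1}$ on the right gives
$$
MBB^\top M-BB^\top=(2\tau-1)I+\tau^2B^{-\top}(I+\Delta)B^{-1}.
$$
If $\tau\ge1/2$, the diagonal entries show that $m_i>1$ for all $i$. From now on we use only this property, so the argument covers both statements of part 2.

**A change of coordinates.** Since $m_i>1$, the quadratic $(m_i^2-1)v^2+(1-2\tau)v-\tau^2$ has a positive root $v_i$. Define
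$$
s_i=\sqrt{m_i^2v_i+1}=\frac{v_i+\tau}{\sqrt{v_i}},\qquad q_i=\frac{\tau}{v_i+\tau},\qquad r_i=\frac{m_i\sqrt{v_i}}{s_i}=m_i(1-q_i).
$$
The first expression for $r_i$ gives $r_i<1$, and the second gives $r_i>1-q_i$. Thus
$$
0<1-r_i<q_i. \tag{14}
$$
Set $U_i=(BX)_i/\sqrt{v_i}$, $\hat U_i=(B\hat X)_i/\sqrt{v_i}$, and
$$
\bar Y_i=Y_i/s_i=r_iU_i+\sqrt{1-r_i^2}\,N_i .
$$
Write the density of $U$ as $e^{-|u|^2/2-\psi(u)}$, and put $I_i=\mathbb E(\partial_i\psi(U))^2$, which is finite by (10). The variable $\psi(U)$ is integrable, because $U$ has a bounded density and a finite second moment. Let $|u|_q^2=\sum_iu_i^2/q_i$, and let $\mathcal W$ be the quadratic Wasserstein distance, for this norm, between the laws of $U$ and $\bar Y$.

**The restorer is an optimal plan.** Expanding the square shows that the MAP objective equals
$$
\tau\Big(\tfrac12|u-\bar Y|_q^2+\psi(u)\Big),
$$
up to a term that does not depend on $u$. Its optimality condition is $\bar Y_i-\hat U_i=q_i\,\partial_i\psi(\hat U)$.

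Let $U'$ have the law of $U$ and be coupled with $\bar Y$ in any way. We compare the objective at $\hat U$ and at $U'$, and take expectations. The terms in $\psi$ cancel, since $\hat U$ and $U'$ have the same law. Hence $(\hat U,\bar Y)$ is an optimal coupling, and
$$
\mathcal W^2=\sum_iq_iI_i. \tag{15}
$$

**A cheaper path.** We use the following form of the Benamou–Brenier bound (Ambrosio et al., 2008, Theorem 8.3.1). If a weakly continuous curve $(\nu_t)_{t\in[0,1]}$ of probability measures with finite second moments solves $\partial_t\nu_t+\operatorname{div}(w_t\nu_t)=0$ in the sense of distributions, then
$$
W_2(\nu_0,\nu_1)\le\int_0^1\|w_t\|_{L^2(\nu_t)}\,\mathrm dt .
$$
By a linear change of variables, this also holds for the norm $|\cdot|_q$.

Let $c_i(t)=1-t(1-r_i)$ and $U_{t,i}=c_iU_i+\sqrt{1-c_i^2}\,N_i$. This path goes from $U$ to $\bar Y$. For $f\in C_c^\infty$ and $0<t<1$,
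$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\mathbb Ef(U_t)&=\sum_i(1-r_i)\,\mathbb E\big[c_i\,\partial_{ii}f(U_t)-U_i\,\partial_if(U_t)\big]\\
&=\sum_i(1-r_i)\,\mathbb E\big[\partial_i\psi(U)\,\partial_if(U_t)\big].
\end{aligned}
$$
The first equality is Gaussian integration by parts in $N$. The second is (11) for the density of $U$, applied conditionally on $N$.

The laws of $U_t$ therefore solve the continuity equation with velocity $w_{t,i}=(1-r_i)\,\mathbb E[\partial_i\psi(U)\mid U_t]$. Jensen's inequality yields
$$
\mathcal W^2\le\sum_i\frac{(1-r_i)^2}{q_i}\,I_i. \tag{16}
$$
By (14), each coefficient in (16) is strictly smaller than the corresponding one in (15). Hence every $I_i$ vanishes. Since $U$ has a positive density and $\nabla\psi$ is continuous, $\psi$ is constant. Thus $U$ is Gaussian, and so is $X$. This completes the proof of Theorem 2. ∎

### A.6 Posterior sampling

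If $B=0$, both statements of Proposition 2 hold. Otherwise, let $E$ be the range of $B$, and take all densities on $E$. The posterior depends on $y$ only through $\Pi y$. Let $p$ and $p_*$ be the densities of $BX+\Pi N$ and $\Pi Y$. By Bayes' formula, the law of $\hat X$ has density $u(Bx)$ with respect to $P_X$, where
$$
u(z)=\int_E\varphi(y-z)\,\frac{p_*(y)}{p(y)}\,\mathrm dy .
$$
If $BX$ and $\Pi AX$ have the same law, then $p=p_*$ and $u=1$.

Conversely, suppose that $\hat X\sim P_X$. Since $BX$ has a density on $E$, we have $u=1$ on a set $\Omega\subset E$ of positive Lebesgue measure. The Laplace transforms of $\varphi\,p_*/p$ and $\varphi$ then agree on $\Omega$. Both are finite on the convex hull of $\Omega$ and real-analytic in its interior, which contains almost all of $\Omega$. They therefore agree on a nonempty open set, and uniqueness of the Laplace transform gives $p_*=p$. Dividing characteristic functions by that of $\Pi N$ shows that $BX$ and $\Pi AX$ have the same law. ∎
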